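# Random Walks from a Point, without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study random walks started at a single point of a nonconvex body that satisfies a Poincaré inequality. Suppose that the boundary is quantitatively Lipschitz and that its curvature is bounded from below; convex corners are allowed. We show that the lazy ball walk with a fixed, polynomially small radius mixes in polynomial time, counting all rejected steps. The bound is polynomial in the dimension, the geometric parameters, the inverse depth of the starting point and the inverse error. It extends to log-Lipschitz densities, to coordinate steps and, if the walk starts uniformly in a small ball, to every bounded symmetric step with scalar covariance. Without the curvature bound, hit-and-run still mixes from any interior point. Without the Lipschitz condition, every algorithm needs exponentially many membership queries in the worst case, even under assumptions that make sampling from a warm start polynomial.

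## 1 Introduction

The simplest way to sample from a set $K\subseteq\mathbb R^n$ is to keep a point of $K$, perturb it at random, and undo the perturbation if it leads out of $K$. When the perturbation is uniform in a ball of fixed radius, this is the *ball walk*. Near a corner almost every perturbation is undone, and the walk can stand still for an exponentially long time. The standard mixing bounds [10] therefore assume a *warm start*, that is, an initial distribution with bounded density relative to the target.

For convex $K$ there are several remedies. Lovász and Vempala [13] proved that hit-and-run mixes from any interior point, and Kook and Vempala [11] bounded its spectral gap in terms of the Poincaré constant. Coordinate hit-and-run [16] and the projected Langevin method [5] also need no warm start. Or one can build a warm start by annealing, at a cost of about $n^{2.5}$ queries for an isotropic body [12].

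Much less is known without convexity. Star-shaped bodies with a large kernel are treated in [6], and certain smooth images of convex bodies in [1]. Diaconis, Lebeau and Michel [8] analyze the Metropolis walk on Lipschitz domains, with constants whose dependence on the domain and the dimension is not controlled. Vempala and Wibisono [17] showed that a Poincaré inequality and a volume growth condition suffice for polynomial-time sampling from a warm start. They left open how such a start can be found.

When can a nonconvex body be sampled, given just one of its points? We answer in terms of two local conditions. Let $K=\{g\le0\}$ be a compact set of diameter at most $D$, where $g:\mathbb R^n\to\mathbb R$ is 1-Lipschitz. The walks use only $K$, not $g$. Let $r>0$ and $0<\theta\le1$, and write $B(x,r)$ for an open ball.

- **(Q)** For every $x$ with $|g(x)|\le r$ there is a unit vector $v$ such that $v\cdot\nabla g\le-\theta$ wherever the gradient exists in $B(x,r)$.
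- **(W)** The function $g(x)+|x|^2/(2r)$ is convex.

Condition (Q) is a quantitative way to say that $K$ is a Lipschitz domain. Condition (W) bounds the curvature of the boundary from below only. Here are some examples.

- If $K$ is star-shaped with respect to every point of $B(0,r_0)$, then $g=r_0(\|x\|_K-1)$ satisfies (Q) with $r=r_0/4$ and $\theta=r_0/(5D)$. If $K$ is convex, it also satisfies (W).
- Let $g=\max_i g_i$ for any number of smooth functions with $|\nabla g_i|\le1$ and Hessians of operator norm at most $1/r_0$. Suppose that at each $x$ with $|g(x)|\le r_0$, some unit vector $v$ has $v\cdot\nabla g_i(x)\le-2\theta$ for all $i$ with $g_i(x)\ge g(x)-2r_0$. This is a uniform version of the Mangasarian–Fromovitz condition of nonlinear programming. Then (Q) and (W) hold with $r=\theta r_0$.

Let $V:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz, and let $\pi$ be the distribution with density $f=e^{-V}1_K$. Its *Poincaré constant* $C_P$ is the least number such that $\mathrm{Var}_\pi F\le C_P\int|\nabla F|^2\,d\pi$ for all smooth $F$. Let $\xi$ be a symmetric random vector with covariance $\sigma^2I$ and $|\xi|\le\delta$. The *Metropolis walk with step $\xi$* moves from $x$ as follows:

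- With probability $1/2$, do nothing.
- Otherwise draw $\xi$, and go to $x+\xi$ with probability $\min\{1,f(x+\xi)/f(x)\}$.

A *coordinate step* is one that is uniform on $[-\delta,\delta]e_i$, with $i$ uniformly random.

**Theorem 1.1** *There is an absolute constant $c$ with the following property. Suppose that $K$ satisfies (Q) and (W). Let $x_0\in K$ be at distance at least $d$ from the boundary, let $0<\varepsilon\le1/2$, and put*
$$A=\max\Big\{n,\ \frac Dr,\ \frac1\theta,\ Lr,\ \frac{C_P}{r^2},\ \frac rd,\ \frac\delta\sigma,\ \frac1\varepsilon\Big\}.$$
*Suppose that $\sigma\le r/A^c$, and that the Metropolis walk starts either*

*(a) at $x_0$, where $\xi$ is logconcave or a coordinate step, or*

*(b) at a uniform random point of $B(x_0,d)$, where $\xi$ is arbitrary.*

*Then after any number $m\ge A^cr^2/\sigma^2$ of steps, its distribution is within total variation distance $\varepsilon$ of $\pi$.*

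Case (a) includes the ball walk. The theorem holds although $K$ may have corners in which the walk would stay for exponentially long: it shows that the walk does not go there. As pointed out in [13], a depth much larger than the step is not in itself enough, and here their ratio is a large polynomial. We make no attempt to optimize $c$.

If the step length may vary, (W) can be dropped. On a nonconvex body, *hit-and-run* picks a uniform random line through the current point $x$. It then moves to a uniform point of the *chord* through $x$, which is the component containing $x$ of the intersection of the line with the interior of $K$.

**Theorem 1.2** *Suppose that $K$ satisfies (Q) and that $\pi$ is uniform. Then the spectral gap of hit-and-run is at least*
$$\lambda=\frac{c_0\,\theta^2}{1+n^2C_P/r^2},$$
*where $c_0>0$ is an absolute constant. From a point at distance $d$ from the boundary, it is within total variation distance $\varepsilon$ of $\pi$ after $O(\lambda^{-1}n\ln(2D/(d\varepsilon)))$ steps.*

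Chords of a nonconvex body need not be computable from a membership oracle, but they are not needed.

**Corollary 1.3** *Under the conditions of Theorem 1.2, suppose that we are given such a point, and bounds for $d,D,r,\theta$ and $C_P$. Then a point within total variation distance $\varepsilon$ of uniform can be generated with*
$$O\Big(\frac1\lambda\Big(n\ln\frac{2D}d+\ln\frac{nD}{r\lambda\varepsilon}\Big)^2\Big)$$
*membership queries.*

Condition (Q), on the other hand, cannot be dropped. In particular, isoperimetry and volume growth do not suffice for finding a warm start.

**Theorem 1.4** *For every large even $n$ there is a family of compact sets $K\subseteq\mathbb R^n$ with the following properties. Each contains $B(0,1)$, has diameter $O(\sqrt n)$, and is cut out by $2n$ smooth hypersurfaces of curvature $O(n^2)$, so that (W) holds. Each has $C_P=O(n^2)$ for the uniform distribution, and for an absolute constant $C$ and all $t>0$,*
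$$\mathrm{vol}(K+B(0,t))\le14(1+Ct)^n\,\mathrm{vol}(K).$$
*For every randomized algorithm that makes at most $2^{n/9}$ membership queries, there is a member of the family on which its output is at total variation distance at least $1/4$ from uniform.*

We do not know whether (W) is needed in Theorem 1.1.

### 1.1 Overview of analysis

A conductance argument cannot prove Theorem 1.1, because small sets near a corner have exponentially small conductance. Nor is it enough that these sets are rare, since the initial density is exponentially large.

We use *exit frequencies* instead. If a Markov operator $P$ and a positive function $S$ satisfy $(I-P)S=\alpha-\beta$, then some stopping rule takes the density $\alpha$ to the density $\beta$ in about $\int S$ steps (see Lovász and Winkler [14]). In Section 3 we prove that this is stable under errors in the equation. The size of an error is measured with the weight $S$ itself. So we need no information about the true distribution of the walk, and no lower bound on its acceptance probability.

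To find an approximate solution, we run the heat equation in a smooth domain slightly inside $K$ and integrate over time. In Section 4 we show that the logarithm of the solution has polynomially bounded gradient, however close the smooth domain is to $K$. This is the only place where (W) is used. It follows that little heat flows near the boundary. In Section 5 we route the flow along steps of the walk and bound the error.

Both positive results use a flow that pushes $K$ into its own interior (Section 2). Theorem 1.2 is proved in Section 6, and Theorem 1.4 in Section 7.

## 2 An inward flow

In Sections 2–6 we assume (Q) and scale so that $r=1$. By (Q), the interior of $K$ is $\{g<0\}$, and $\{g=0\}$ has measure zero. For matrices and tensors, $\|\cdot\|$ is the Hilbert–Schmidt norm.

Fix a smooth probability density $\varphi$, supported in the unit ball, with $\int|\nabla\varphi|\le3n$ and $\int\|\nabla^2\varphi\|\le9n^2$. For example, convolve two uniform densities on $B(0,1/3)$ with a smooth density supported in that ball. Put $\varphi_\rho(x)=\rho^{-n}\varphi(x/\rho)$.

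**Lemma 2.1** *There is a smooth vector field $b$ with $|b|\le1$, $\|\nabla b\|\le6n$ and $|\mathrm{div}\,b|\le6n$, such that if $|g(x)|\le1/2$, then $b(x)\cdot\nabla g\le-\theta$ wherever the gradient exists in $B(x,1/2)$. For $0\le t\le1/(12n)$, its flow $\Phi_t$ is 2-Lipschitz, has Jacobian between $1/2$ and $2$, and satisfies*
$$g(\Phi_tx)\le\max\{g(x)-\theta t,\,-1/6\}\qquad\text{whenever } g(x)\le1/4.\tag{1}$$

**Proof.** The set of pairs $(x,v)$ as in (Q) is closed, so we can choose $v(x)$ measurably. Put $v(x)=0$ if $|g(x)|>1$, and let $b=v*\varphi_{1/2}$. The bounds on $b$ follow from those on $\varphi$.

If $|g(x)|\le1/2$ and $z\in B(x,1/2)$, then $|g(z)|\le1$ and $B(z,1)\supseteq B(x,1/2)$. So $v(z)\cdot\nabla g\le-\theta$ in $B(x,1/2)$, and we can average over $z$.

The Lipschitz constant and the Jacobian of $\Phi_t$ change at a logarithmic rate of at most $6n$. Along a trajectory, $g$ changes at a rate of at most 1, and it decreases at a rate of at least $\theta$ while $|g|\le1/2$. This gives (1). $\square$

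Averaging the directions, in place of covering the boundary by charts, is what keeps the constants polynomial in $n$. We need two consequences. The first says that boundary layers are light.

**Lemma 2.2** *Let $F\ge0$ be locally Lipschitz in the interior of $K$, and let $0<\ell\le1/2$. Then*
$$\theta\int_{\{-\ell<g<0\}}F\le\int_K\min\{|g|,\ell\}\,\big(|\nabla F|+6nF\big).$$

**Proof.** For $\ell'>0$, the function $a=(\min\{-g,\ell\}-\ell')^+$ is Lipschitz and has compact support in the interior of $K$. Almost everywhere, $b\cdot\nabla a\ge\theta$ if $\ell'<-g<\ell$, and $\nabla a=0$ otherwise. Now use $\int F\,b\cdot\nabla a=-\int a\,\mathrm{div}(Fb)$ and let $\ell'\to0$. $\square$

The second says that the Poincaré inequality survives the removal of a boundary layer.

**Lemma 2.3** *Let $t\le1/(12n)$ and $Lt\le1/2$. Let $\Omega$ be an open set with $\Phi_t(K)\subseteq\Omega\subseteq K$ that is mapped into itself by the flow. Then for every smooth $F$ on $\Omega$,*
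$$\inf_{z\in\mathbb R}\int_\Omega(F-z)^2f\le32\,(C_P+t^2)\int_\Omega|\nabla F|^2f.$$

**Proof.** Let $z=\mathsf E_\pi(F\circ\Phi_t)$. The left side is at most
$$2\int_K(F\circ\Phi_t-z)^2f+2\int_\Omega(F-F\circ\Phi_t)^2f.$$
Apply the Poincaré inequality to the first term. In the second, use $|F-F\circ\Phi_t|^2\le t\int_0^t|\nabla F|^2\circ\Phi_\tau\,d\tau$. Then change variables, noting that $f$ changes by a factor of at most 2 along these trajectories. $\square$

## 3 Approximate exit frequencies

In this section $P$ is any Markov operator that is reversible with respect to a probability measure $\pi$. Densities and inner products are taken with respect to $\pi$, and stopping times may be randomized. For a positive function $S$, define
$$\mathcal D_S(\psi)=\iint S(x)\,(\psi(y)-\psi(x))^2\,P(x,dy)\,\pi(dx).$$

**Lemma 3.1** *Let $\alpha,\beta$ be probability densities, let $S>0$ be integrable, and let $\eta>0$. Suppose that for all measurable $\psi$ with $|\psi|\le1$,*
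$$\big|\langle(I-P)S-\alpha+\beta,\ \psi\rangle\big|\le\eta\sqrt{\mathcal D_S(\psi)}+\eta^2.\tag{2}$$
*Then the chain started from $\alpha$ has a stopping time $\tau$ such that $\mathsf E\tau\le\eta^{-2}\int S\,d\pi$ and $X_\tau$ is within total variation distance $5\eta$ of $\beta$.*

The proof is in the spirit of the relative entropy method [19]. We use a divergence with bounded derivatives in place of entropy, so that errors in $L^1$ can be absorbed.

**Proof.** Let $\kappa_0=\eta^2/\int S\,d\pi$ and $\kappa=\kappa_0+\beta/S$. On each arrival at a point $x$, including the initial one, stop with probability $\kappa(x)/(1+\kappa(x))$. Then $\mathsf E\tau\le1/\kappa_0$.

Let $R$ be the density of the expected number of departures. Arrivals have density $\alpha+PR=(1+\kappa)R$, and $X_\tau$ has density $\kappa R$. With $e=(I-P)S-\alpha+\beta$, we have
$$(I-P+\kappa)S=\alpha+\kappa_0S+e,\qquad(I-P+\kappa)R=\alpha.$$
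Put $z=(S-R)/(S+R)$, so that $|z|\le1$. Test the first equation against $\psi_1=2z-z^2$ and the second against $\psi_2=-2z-z^2$, and add. Since
$$S(x)\psi_1(y)+R(x)\psi_2(y)=(S+R)(x)\,\big(2z(x)z(y)-z(y)^2\big),$$
the left side becomes
$$\mathcal D_{S+R}(z)+\int\kappa\,(S+R)\,z^2\,d\pi.$$

On the right side, $\langle\alpha,\psi_1+\psi_2\rangle\le0$ and $\kappa_0\langle S,\psi_1\rangle\le\eta^2$. The function $\psi_1/4$ is bounded by 1 and is a 1-Lipschitz function of $z$. So by (2),
$$\langle e,\psi_1\rangle\le4\eta\sqrt{\mathcal D_S(z)}+4\eta^2\le\mathcal D_S(z)+8\eta^2.$$
Hence $\int\kappa(S+R)z^2\,d\pi\le9\eta^2$. Where $R\le S$, this integrand is at least $\frac12\beta(1-R/S)^2$. Since $\kappa R\ge\beta R/S$, the Cauchy–Schwarz inequality gives
$$\int(\beta-\kappa R)^+d\pi\le\int\beta\,(1-R/S)^+d\pi\le\sqrt{18}\,\eta.\qquad\square$$

The next lemma passes from a stopping time to a fixed time. For worst-case starts, results of this kind go back to Aldous [2].

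**Lemma 3.2** *Suppose that $P$ is lazy, and let $0<\eta\le1$. Suppose that the chain, from some starting distribution, has a stopping time $\tau$ such that $\mathsf P(\tau>k)\le\eta$ and $X_\tau$ is within $\eta$ of $\pi$. Then $X_m$ is within $3\eta$ of $\pi$ for all $m\ge2k/\eta$.*

**Proof.** We can choose functions $p_0,\dots,p_k\ge0$ such that $p_j\pi$ is at most the law of $X_j$ on the event $\{\tau=j\}$, the sum $\sum_jp_j$ is at most 1, and its integral is at least $1-2\eta$. The law of $X_m$ dominates the measure with density $\sum_jP^{m-j}p_j$, and
$$\sum_jP^{m-j}p_j-P^m\sum_jp_j=\sum_{i=1}^kP^{m-i}(I-P)\sum_{j\ge i}p_j.$$
The spectrum of $P$ lies in $[0,1]$, so $P^l(I-P)$ has norm at most $1/(l+1)$ on $L^2(\pi)$. The right side therefore has norm at most $k/(m-k)\le\eta$. Also, $P^m\sum_jp_j$ is within $2\eta$ of the constant 1 in $L^1(\pi)$. $\square$

## 4 A gradient bound for the diffusion

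In this section and the next, the hypotheses of Theorem 1.1 are in force. It suffices to prove the theorem with error $O(\varepsilon)$, and we may assume that $\varepsilon$ is less than a suitable absolute constant. By (Q), we have $g(x_0)\le-\theta\min\{d,1\}$. So after decreasing $d$ by a polynomial factor we may assume that $g(x_0)\le-d$.

We will fix small numbers $s,\rho_0,\rho$, in this order, each at least $A^{-C}$ for an absolute constant $C$, and then take $\sigma$ much smaller. We write $X\preceq Y$ if $X\le A^CY$ for an absolute constant $C$. It is important that this constant does not depend on the choice of $\rho$ or $\sigma$, once they are small enough. In particular, we will always have $\delta\le\rho\le\rho_0$.

**The initial density.** Since $\int f=1$, we have $|V|\preceq1$ on $K$. Let $\gamma$ be the density of $N(x_0,s^2I)$. Choose $s=A^{-C}$ so small that
$$s\le\varepsilon/A^2,\qquad ns^2\le\varepsilon d^2,\qquad\gamma e^{V+1}\le1\ \text{ on }K\setminus B(x_0,d/4).$$
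Let $\zeta$ be a smooth cutoff that equals 1 on $B(x_0,d/4)$, is supported in $B(x_0,d/2)$, and has $|\nabla\zeta|\le8/d$. Let $\mu$ be the probability density proportional to $\zeta\gamma$. It is within $O(\varepsilon)$ of $\gamma$ in $L^1$. Fix $H$ with $1\le H\preceq1$ and $1+\mu e^{V+1}\le e^H$.

**The smooth model.** Let $\rho_0=\varepsilon/(AH)$ and $W=V*\varphi_{\rho_0}$. Then
$$|W-V|\le\varepsilon/H,\qquad|\nabla W|\le L,\qquad\|\nabla^2W\|\preceq1.$$
Let $g_\rho=g*\varphi_\rho$ and $\Omega=\{g_\rho<-4\rho\}$, so that
$$\{g<-5\rho\}\subseteq\Omega\subseteq\{g<-3\rho\}.$$
By (W), all eigenvalues of $\nabla^2g_\rho$ are at least $-1$. By Lemma 2.1, $b\cdot\nabla g_\rho\le-\theta$ where $|g|\le1/2$, and so $\theta\le|\nabla g_\rho|\le1$ there. Thus $\Omega$ has a smooth boundary, with outer normal $\mathbf n=\nabla g_\rho/|\nabla g_\rho|$, and the flow maps $\Omega$ into itself.

The curvature of $\partial\Omega$ has no upper bound independent of $\rho$, so the distance from $\partial\Omega$ is not a usable weight. The following function takes its place.

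**Lemma 4.1** *There is a smooth function $\omega:\overline\Omega\to[1,e^2]$ with $|\nabla\omega|+\|\nabla^2\omega\|\preceq1$, such that $\partial_{\mathbf n}\omega\le-2\omega/\theta$ on $\partial\Omega$.*

**Proof.** Let $t=\theta^3/4$, and consider the Moreau envelope
$$\hat g(x)=\min_z\Big\{g_\rho(z)+\frac{|x-z|^2}{2t}\Big\}.$$
The function being minimized is smooth and strongly convex. So $\hat g$ is smooth, and its gradient at $x$ is $p=\nabla g_\rho(z)$, where the minimizer is $z=x-tp$. Its Hessian is $\nabla^2g_\rho(z)(I+t\nabla^2g_\rho(z))^{-1}$, which has eigenvalues in $[-2,1/t]$. Also, $g_\rho-t/2\le\hat g\le g_\rho$.

Let $x\in\partial\Omega$. Then $-t\le\hat g(x)\le0$. Moreover $|g(z)|\le1/2$, and hence $|p|\ge\theta$. The lower bound on $\nabla^2g_\rho$ gives $(\nabla g_\rho(x)-p)\cdot tp\ge-t^2|p|^2$. Therefore
$$\partial_{\mathbf n}\hat g(x)\ge\nabla g_\rho(x)\cdot p\ge\theta^2/2.$$
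Fix a smooth function $\chi:(-\infty,0]\to[0,2]$, with bounded derivatives, such that $\chi(y)=-y$ on $[-1,0]$. Then $\omega=\exp\chi(\hat g/t)$ has the required properties. $\square$

Let $\mathcal L=\Delta-\nabla W\cdot\nabla$, and let $u=u_t(x)$ solve
$$\partial_tu=\mathcal Lu\ \text{ in }\Omega,\qquad\partial_{\mathbf n}u=0\ \text{ on }\partial\Omega,\qquad u_0=1+\mu e^W.$$
Since $u_0$ is constant near the boundary, $u$ is smooth on $[0,\infty)\times\overline\Omega$. The integral $\int_\Omega u_te^{-W}$ is constant and at most 4. Put $w=\ln u$. Then $0\le w\le H$ by the maximum principle. Also $|\nabla w_0|\preceq1$, because $\gamma e^W\le1$ wherever $\nabla\zeta\ne0$.

The next lemma is a gradient estimate of Hamilton's type [9]. The idea of using a weight to compensate for a nonconvex boundary is known from the work of Wang [18].

**Lemma 4.2** *There is a number $G\preceq1$ such that $|\nabla w|\le G$ at all times. Moreover,*
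$$\int_0^\infty\!\!\int_\Omega u\,\|\nabla^2w\|^2e^{-W}\preceq1.$$

**Proof.** Let $\mathcal P=\partial_t-\mathcal L-2\nabla w\cdot\nabla$. From $\partial_tw=\mathcal Lw+|\nabla w|^2$ we get
$$\mathcal Pw=-|\nabla w|^2,\qquad\mathcal P|\nabla w|^2=-2\|\nabla^2w\|^2-2\nabla^2W(\nabla w,\nabla w).$$
In the product rule for $\omega|\nabla w|^2$, the cross term satisfies
$$2\big|\nabla\omega\cdot\nabla|\nabla w|^2\big|\le\|\nabla^2w\|^2+4|\nabla\omega|^2|\nabla w|^2.$$
Since $\omega\ge1$, there is a number $a$ with $1\le a\preceq1$ such that
$$\mathcal P(\omega|\nabla w|^2)\le-\|\nabla^2w\|^2+a\,(1+|\nabla w|)\,|\nabla w|^2.\tag{3}$$

On $\partial\Omega$ we have $\nabla w\cdot\nabla g_\rho=0$. Differentiating this in the tangential direction $\nabla w$ gives
$$\partial_{\mathbf n}|\nabla w|^2=-\frac{2\,\nabla^2g_\rho(\nabla w,\nabla w)}{|\nabla g_\rho|}\le\frac2\theta|\nabla w|^2.$$
By Lemma 4.1, it follows that $\partial_{\mathbf n}(\omega|\nabla w|^2)\le0$.

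Define
$$G=16aH+\big(8\max\omega|\nabla w_0|^2\big)^{1/2},\qquad Z=\omega|\nabla w|^2+2aGw.$$
Then $Z\le G^2/4$ at time 0, and $\partial_{\mathbf n}Z\le0$. As long as $|\nabla w|\le G$, inequality (3) gives $\mathcal PZ\le-\|\nabla^2w\|^2$. The maximum principle then shows that $|\nabla w|^2\le Z\le G^2/4$. By continuity, the bound $|\nabla w|\le G$ never fails.

Finally, $(\partial_t-\mathcal L)(uZ)=u\,\mathcal PZ$ and $\partial_{\mathbf n}(uZ)\le0$. Hence
$$\frac d{dt}\int_\Omega uZe^{-W}\le-\int_\Omega u\|\nabla^2w\|^2e^{-W}.$$
Integrate over time, using $0\le Z\le G^2/4$. $\square$

Let $h=7\rho/\theta$. By (1),
$$\Phi_h(\{g\le\rho\})\subseteq\{g\le-6\rho\}\subseteq\Omega.\tag{4}$$
So by Lemma 2.3, the measure $e^{-W}dx$ on $\Omega$ has Poincaré constant $\preceq1$. Since $u_0\le e^H$, there is a time $T\preceq1$ at which $u_T$ is within $\varepsilon$ of its mean in $L^1(\Omega,e^{-W}dx)$. Define
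$$\nu=(u_T-1)e^{-W}1_\Omega,\qquad U=\int_0^Tu_t\,dt,\qquad J=e^{-W}\nabla U\,1_\Omega.$$
The function $\nu$ is a probability density. Lemma 2.2 gives $\pi(K\setminus\Omega)\preceq\rho$, and so $\|\nu-f\|_1=O(\varepsilon)$ for small $\rho$. We have $\mathcal LU=u_T-u_0$ and $\partial_{\mathbf n}U=0$. Therefore, as distributions on $\mathbb R^n$,
$$-\mathrm{div}\,J=\mu-\nu.\tag{5}$$

We will use the bounds
$$|\nabla U|\le GU,\qquad\int_\Omega\big(U+\|\nabla^2U\|\big)e^{-W}\preceq1,\qquad\int_\Omega\frac{|\nabla U|^2}Ue^{-W}\le4H.\tag{6}$$
The first two follow from Lemma 4.2, since $\nabla^2u=u(\nabla^2w+\nabla w\nabla w^T)$. For the third, note that $|\nabla U|^2/U\le\int_0^Tu|\nabla w|^2dt$, and that $\int_\Omega u|\nabla w|^2e^{-W}$ is the rate of decrease of $\int_\Omega uwe^{-W}$.

## 5 Proof of the mixing bound

Put $\bar\mu=\mu*\varphi_\rho$, $\bar\nu=\nu*\varphi_\rho$ and $\bar J=J*\varphi_\rho$. These are supported in $\{g\le-2\rho\}$, and $-\mathrm{div}\,\bar J=\bar\mu-\bar\nu$ by (5). We have $\|\bar\mu-\mu\|_1\preceq\rho$. By Lemma 2.2,
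$$\|f*\varphi_\rho-f\|_1\le2L\rho+2\pi(\{g>-\rho\})\preceq\rho.$$
Thus for small $\rho$, the densities $\bar\mu$ and $\bar\nu$ are within $O(\varepsilon)$ of $\gamma$ and $f$, respectively.

**Lemma 5.1** *For a suitable $\rho=A^{-C}$ and all $\sigma\le A^{-C'}$, the walk started from $\bar\mu$ has a stopping time $\tau$ such that $\mathsf E\tau\preceq\sigma^{-2}$ and $X_\tau$ is within $O(\varepsilon)$ of $\pi$.*

**Proof.** By (4), the functions
$$\tilde U=U\circ\Phi_h,\qquad M=\tilde Ue^{-W}$$
are defined on $\{g\le\rho\}$, which contains the $\rho$-neighborhood of $K$. We will verify (2) for $S=4\tilde U/\sigma^2$, $\alpha=\bar\mu/f$, $\beta=\bar\nu/f$ and $\eta=O(\varepsilon)$.

We have $|\nabla\ln\tilde U|\le2G$. So for small $\rho$, the function $M$ varies by a factor of at most 2 in each ball $B(x,\rho)$ with $x\in K$. Likewise, $1/2\le U/\tilde U\le2$ on $\Omega$. From (6), Jensen's inequality and a change of variables, we get
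$$|\bar J|\le4GM,\qquad\int_KM\preceq1,\qquad\int_K|\bar J|^2/M\le16H.\tag{7}$$
In particular, $\int S\,d\pi\preceq\sigma^{-2}$. Let $K_0=\{g\le-7\rho\}$. Lemma 2.2 with $F=M$ gives
$$\int_{K\setminus K_0}M\preceq\rho.\tag{8}$$

For a function $F$, write $dF=F(x+\xi)-F(x)$. Call $(x,\xi)$ an *edge* if $x$ and $x+\xi$ both lie in $K$. Every pair with $\bar J(x)\ne0$ is an edge. Let $\int_E$ denote the integral over edges, with respect to Lebesgue measure in $x$ and the law of $\xi$. Put $p=\min\{f(x),f(x+\xi)\}$. On edges,
$$p=(1+O(\varepsilon/H))\,e^{-W(x)}.\tag{9}$$
Hence, for $|\psi|\le1$,
$$\langle(I-P)S,\psi\rangle=\frac1{\sigma^2}\int_Ep\,d\tilde U\,d\psi,\qquad\mathcal D_S(\psi)\ge\frac1{\sigma^2}\int_EM(x)\,(d\psi)^2.\tag{10}$$

We compare $p\,d\tilde U$ with $\xi\cdot\bar J(x)$, in two claims.

**Claim 1.** $\displaystyle\Big|\frac1{\sigma^2}\int_E(\xi\cdot\bar J)\,d\psi-\int\psi\,(\bar\mu-\bar\nu)\Big|\preceq\frac\sigma{\rho^2}.$

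Indeed, a change of variables gives
$$\int_E(\xi\cdot\bar J)\,d\psi=\int\psi(x)\,\mathsf E\big[\xi\cdot(\bar J(x-\xi)-\bar J(x))\big]\,dx.$$
By Taylor's formula, the expectation is $-\sigma^2\mathrm{div}\,\bar J(x)$ plus a remainder. The $L^1$ norm of the remainder is at most
$$\delta^3\int\|\nabla^2\bar J\|\le9n^2\delta^3\rho^{-2}\int|J|\preceq\sigma^3\rho^{-2}.$$

**Claim 2.** *For small $\rho$, the residual $\mathcal R=p\,d\tilde U-\xi\cdot\bar J$ satisfies* $\displaystyle\frac1{\sigma^2}\int_E\frac{\mathcal R^2}M=O(\varepsilon^2).$

First consider $\mathcal R_0=e^{-W(x)}d\tilde U-\xi\cdot\bar J(x)$. By (7), we have $|\mathcal R_0|\preceq\sigma M$ on every edge. We show that
$$\int_E|\mathcal R_0|\preceq\sigma\rho.\tag{11}$$
For the edges with $x\notin K_0$, this follows from (8). If $x\in K_0$, then $B(x,\rho)\subseteq\Omega$ and
$$\mathcal R_0=\xi\cdot\int_0^1\Big(e^{-W(x)}\nabla\tilde U(x+t\xi)-\bar J(x)\Big)dt.$$
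We make three replacements, each of which changes the vector integrand by $\preceq\rho$ in $L^1(K_0)$.

1. Replace $\nabla\tilde U$ by $\nabla U$. We have $\frac d{d\tau}\nabla(U\circ\Phi_\tau)=\nabla((b\cdot\nabla U)\circ\Phi_\tau)$, which has length at most $2(\|\nabla^2U\|+6n|\nabla U|)\circ\Phi_\tau$. Integrate over $0\le\tau\le h$, and use (6) and the invariance of $\Omega$.
2. Replace $\nabla U(x+t\xi)$ by $\nabla U(x)$. The segment lies in $\Omega$ and has length at most $\rho$, so the bound on $\nabla^2U$ in (6) applies.
3. Replace $\bar J(x)$ by $J(x)$. This is justified in the same way, since $\int_\Omega\|\nabla J\|\preceq1$.

After these replacements the integrand is zero, which proves (11). Together with the pointwise bound, this gives $\sigma^{-2}\int_E\mathcal R_0^2/M\preceq\rho$. We fix $\rho=A^{-C}$ so that this quantity is at most $\varepsilon^2$.

By (9), we have $|\mathcal R-\mathcal R_0|=O(\varepsilon/H)\,(|\mathcal R_0|+|\xi\cdot\bar J|)$. By (7),
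$$\frac1{\sigma^2}\int_E\frac{(\xi\cdot\bar J)^2}M=\int_K\frac{|\bar J|^2}M\le16H.$$
Claim 2 follows.

Now take $\sigma$ so small that the error in Claim 1 is at most $\varepsilon^2$. By (10), the two claims and the Cauchy–Schwarz inequality,
$$\big|\langle(I-P)S-\alpha+\beta,\psi\rangle\big|\le O(\varepsilon)\sqrt{\mathcal D_S(\psi)}+\varepsilon^2.$$
So Lemma 3.1 applies with $\eta$ a constant multiple of $\varepsilon$. $\square$

It remains to get from the given start to $\bar\mu$. We quote three results on isotropic logconcave distributions in $\mathbb R^n$.

- Their Poincaré constant is $O(n)$ [4].
- The normalized sum of $k$ independent samples from such a distribution, with Poincaré constant $C_1$, is within $\sqrt{n(C_1-1)/k}$ of the standard Gaussian in the Wasserstein distance $W_2$ [7, Theorem 4.1].
- The total variation distance of two such distributions is $O(\sqrt{nW_2})$. In [15] this is proved with the smaller bounded-Lipschitz distance in place of $W_2$.

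So if $\xi$ is logconcave, the sum of $k$ independent copies is within total variation distance $O(nk^{-1/4})$ of $N(0,k\sigma^2I)$.

For coordinate steps, condition on the numbers $k_i$ of steps in each coordinate, and apply the one-dimensional case. Since $\mathsf E|nk_i/k-1|\le\sqrt{n/k}$, the distance from $N(0,k\sigma^2I)$ is $O(n(n/k)^{1/4})$.

**Proof of Theorem 1.1.** Consider case (a). Let $k=\lceil s^2/\sigma^2\rceil$, and let $\tau_0$ be the time of the $k$-th accepted move.

First ignore $K$, and run the walk on $\mathbb R^n$ with weight $e^{-V}$. Then $\mathsf E\tau_0\le4k$. Given the past, an accepted move has the law of $\xi$, reweighted by a factor between $e^{-L\delta}$ and $e^{L\delta}$. By Hoeffding's lemma, the relative entropy of $\xi$ with respect to this law is at most $L^2\delta^2/2$. By the chain rule and Pinsker's inequality, the first $k$ accepted moves are within total variation distance
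$$L\delta\sqrt k=O(A^2s)=O(\varepsilon)$$
of $k$ independent copies of $\xi$.

By Doob's inequality, the partial sums of independent copies stay in $B(0,d/2)$, except with probability $O(ns^2/d^2)=O(\varepsilon)$. As long as the walk stays in $B(x_0,d/2)$, the constraint $K$ has no effect.

For small $\sigma$, the central limit bounds above now show that $X_{\tau_0}$ is within $O(\varepsilon)$ of $\gamma$, and hence of $\bar\mu$. From time $\tau_0$ on, follow the stopping rule of Lemma 5.1. By Markov's inequality, the combined rule stops within $\preceq\sigma^{-2}$ steps, except with probability $O(\varepsilon)$. Its endpoint is within $O(\varepsilon)$ of $\pi$. Lemma 3.2 completes the proof.

In case (b), let $d'=\varepsilon d/n$, with the original value of $d$. Every point $x\in B(x_0,d-d')$ is at distance at least $d'$ from the boundary. Lemmas 5.1 and 3.2, with $x$ and $d'$ in place of $x_0$ and $d$, show that the walk mixes from the corresponding density $\bar\mu_x$. This density is within $O(\varepsilon)$ of $N(x,s^2I)$, where $s\sqrt n\le d'$. So the average of $\bar\mu_x$ over $x$ is within $O(\varepsilon)$ of the uniform distribution on $B(x_0,d)$, and the claim follows by convexity of the total variation distance. $\square$

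## 6 Hit-and-run without a curvature bound

Here we assume only (Q), and $\pi$ is uniform. In this section $\|\cdot\|$ is the norm of $L^2(K,dx)$.

We follow the scheme of Kook and Vempala [11], which reduces the spectral gap to a Poincaré inequality weighted by the distance from the boundary. The reduction (Lemma 6.2) is due to them and to Zsuppán [20], and we include a proof to show that it does not use convexity. Weighted inequalities of this kind are classical for Lipschitz domains [3]. What we need is one with a polynomial constant.

**Lemma 6.1** *For every $F\in L^2(K)$ that is smooth in the interior of $K$,*
$$\inf_z\|F-z\|^2\le\frac{C(1+n^2C_P)}{\theta^2}\,\|g\nabla F\|^2.$$

**Proof.** Let $t=1/(12n)$, $\ell=\theta t/2$ and $\Omega=\{g<-\ell\}$. By (1), Lemma 2.3 applies to $\Omega$. After subtracting a constant from $F$, it gives
$$\int_\Omega F^2\le32(C_P+t^2)\,\ell^{-2}\,\|g\nabla F\|^2.$$
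Lemma 2.2, applied to $F^2$, gives
$$\int_{K\setminus\Omega}F^2\le\frac2\theta\|F\|\,\|g\nabla F\|+\frac14\|F\|^2.$$
Add the two inequalities and rearrange. $\square$

For a unit vector $e$, let $P_eF$ be the average of $F$ on chords parallel to $e$. This is an orthogonal projection, and hit-and-run is the operator $\mathsf E_eP_e$. Its Dirichlet form is therefore $\mathcal E(F)=\mathsf E_e\|F-P_eF\|^2$.

**Lemma 6.2** *Let $C_2$ be the constant in Lemma 6.1. Then $\inf_z\|F-z\|^2\le3(1+16C_2)\,\mathcal E(F)$ for all $F\in L^2(K)$.*

**Proof.** Let $\|F\|_*$ be the supremum of $\int F\,\mathrm{div}\,Y$ over Lipschitz vector fields $Y$ with compact support in the interior of $K$ and $\|\nabla Y\|\le1$. For such fields, $\|\mathrm{div}\,Y\|\le\|\nabla Y\|$ by integration by parts. Hence $\|F\|_*\le\|F\|$.

The function $Y_e=e^T(\nabla Y)e$ has integral zero on every chord parallel to $e$. Pointwise, $\mathrm{div}\,Y=n\mathsf E_eY_e$. The fourth moments of the sphere give
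$$n^2\,\mathsf E_e\|Y_e\|^2\le\|\mathrm{div}\,Y\|^2+2\|\nabla Y\|^2\le3.$$
Thus $\int F\,\mathrm{div}\,Y=n\mathsf E_e\int(F-P_eF)Y_e\le\sqrt{3\mathcal E(F)}$, and so $\|F\|_*^2\le3\mathcal E(F)$.

Write $F=F_1+F_2$, where $F_1$ is in the closure of $\{\Delta\psi:\psi\in C_c^\infty(\mathrm{int}\,K)\}$ and $F_2$ is orthogonal to this space. Then $F_2$ is harmonic. Taking $Y=\nabla\psi$ and using $\|\nabla^2\psi\|=\|\Delta\psi\|$, we get $\|F_1\|\le\|F\|_*$. Hence $\|F_2\|_*\le2\|F\|_*$.

Next take $Y=-a^2\nabla F_2$, where $a=(-g-\ell)^+$ and $\ell>0$. The partial derivatives of $F_2$ are harmonic, so integration by parts gives
$$\|\nabla Y\|^2=\int|\nabla(a^2)|^2|\nabla F_2|^2\le4\|a\nabla F_2\|^2.$$
Also, $\int F_2\,\mathrm{div}\,Y=\|a\nabla F_2\|^2$. Letting $\ell\to0$, we get $\|g\nabla F_2\|\le2\|F_2\|_*\le4\|F\|_*$. Now apply Lemma 6.1 to $F_2$. $\square$

**Proof of Theorem 1.2.** The bound on the gap follows from Lemmas 6.1 and 6.2.

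Every chord through the starting point $x_0$ has length at least $2d$. So the first step has length at most $\varepsilon d/2$ with probability at most $\varepsilon/2$. Outside this event, its density with respect to Lebesgue measure is at most
$$\frac{1}{n\,\mathrm{vol}(B(0,1))\,d\,(\varepsilon d/2)^{n-1}}.$$
Its density with respect to $\pi$ is then at most $(2D/(d\varepsilon))^n$. The operator is positive semidefinite, so each further step reduces the $L^2$ distance from stationarity by a factor of $1-\lambda$. $\square$

**Proof of Corollary 1.3.** Start at a uniform point of $B(x_0,d)$. Run the Metropolis walk with step $te$, where $e$ is a uniform unit vector, $j$ is uniform in $\{1,\dots,N\}$, and $t$ is uniform in $[-2^{1-j}D,2^{1-j}D]$. Each step uses at most one query.

Consider a chord of length $l\ge2^{-N}D$. For some $j$ we have $l\le2^{1-j}D\le2l$. So, given $e$, the transition density between points of this chord is at least $1/(8Nl)$. Shorter chords lie in the layer $\{g\ge-2^{-N}D\}$, which has measure at most $q=6n2^{-N}D/\theta$ by Lemma 2.2.

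The densities $F_m$ of the walk with respect to $\pi$ lie between 0 and $M=(D/d)^n$. By Theorem 1.2, the Dirichlet form of this walk at $F_m$ is therefore at least $(\lambda\,\mathrm{Var}_\pi F_m-qM^2)/(8N)$. The walk is lazy, so the variance decreases by at least the Dirichlet form in each step. Hence
$$\mathrm{Var}_\pi F_m\le\Big(1-\frac\lambda{8N}\Big)^mM^2+\frac{qM^2}\lambda.$$
Take $N$ to be a large constant times $n\ln(2D/d)+\ln(nD/(\lambda\varepsilon))$, and $m$ a large constant times $N^2/\lambda$. Then the right side is at most $\varepsilon^2$. $\square$

## 7 A lower bound

The bodies in Theorem 1.4 consist of two chambers joined by a thin, randomly bent sheet. The sheet is wide enough in other directions not to be a bottleneck. The position of the second chamber can be learned only by following it.

**Proof of Theorem 1.4.** Let $n=2k+2$ and $N=\lfloor2^{k/4}\rfloor$. Fix a smooth nondecreasing function $\chi$ that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $\eta_1,\dots,\eta_N\in[0,1]$ and $v\in\{-1,1\}^k$, define
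$$a(t)=2^{k(\chi(t-4)-\chi(t-1))},\qquad b(t)=2^{\chi(t-1)},\qquad c(t)=2\chi(t-3)\,v,$$
$$h(t)=\frac1{N^2}\sum_{i=1}^N\eta_i\,\chi\big(N(t-2)-i+1\big).$$
Let $K$ be the set of points $(t,w,y,z)\in[-1,6]\times\mathbb R\times\mathbb R^k\times\mathbb R^k$ with
$$|w-h(t)|\le a(t),\qquad\|y-c(t)\|_\infty\le1,\qquad\|z\|_\infty\le b(t).$$

This set contains $B(0,1)$ and has diameter $O(\sqrt n)$. The first two derivatives of $h$, of $b$ and of each coordinate of $c$ are $O(1)$. Also $|a'|=O(n)$ and $|a''|=O(n^2)$. This gives the curvature bound. The maximum of the $2n$ constraint functions, divided by a large constant times $n^2$, is 1-Lipschitz and satisfies (W) with $r=1$.

The cross-section at $t$ has volume proportional to $ab^k=2^{k\chi(t-4)}$, which is nondecreasing in $t$. In particular, the chamber $K\cap\{t\ge5\}$ has at least a third of the volume of $K$.

A monotone density on an interval of length 7 has Poincaré constant $O(1)$, and so does its product with the uniform distribution on $[-1,1]^{n-1}$. For the density proportional to $ab^k$, the map
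$$(t,w,y,z)\mapsto(t,\ h+aw,\ c+y,\ bz)$$
takes this product to the uniform distribution on $K$. The map is $O(n)$-Lipschitz, so $C_P=O(n^2)$.

The set $K+B(0,\ell)$ is contained in the set defined by
$$-1-\ell\le t\le6+\ell,\qquad|w|\le2+\ell,\qquad\|y-c(t)\|_\infty\le1+C\ell,\qquad\|z\|_\infty\le2+\ell.$$
For $C\ge1$, this set has volume at most $28\cdot8^k(1+C\ell)^n$. The chamber has volume $2\cdot8^k$, which proves the volume growth bound.

Now choose $\eta_1,\dots,\eta_N$ and $v$ independently and uniformly, and fix the random bits of the algorithm. Count its output as one more query. For large $n$, there are then at most $N$ queries.

Consider a modified oracle that answers the $j$-th query truthfully if it has $t\le2+j/N$, and answers "no" otherwise. With this oracle, the $j$-th query point depends only on $\eta_1,\dots,\eta_{j-1}$. We bound the probability that the answer to it is false.

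- If $2+j/N<t\le4$, then $a(t)=2^{-k}$, and $h(t)$ is $\eta_j/N^2$ plus a term independent of $\eta_j$. So the point lies in $K$ with probability at most $2N^22^{-k}$.
- If $t>4$, then $\|y-2v\|_\infty\le1$ holds for at most one $v$. So the point lies in $K$ with probability at most $2^{-k}$.

Thus the true and the modified oracle give the same run, except with probability at most $2N^32^{-k}\le2\cdot2^{-k/4}$. When they give the same run, the output is not in the chamber.

Averaging over the random bits, there is a body in the family for which the output lies in the chamber with probability at most $2\cdot2^{-k/4}$. The uniform distribution gives the chamber probability at least $1/3$. $\square$
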